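# Near-Optimal Matvec Complexity for Matrix Games without a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmarkar, O'Carroll and Sidford showed that $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ matrix games can be solved to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ matrix-vector products (matvecs). In both games, the normalization of the payoff matrix $A$ ignores the signs of its entries. We ask whether this property gives the same rate when neither player is on a simplex. For $\ell_p$-$\ell_q$ games with $p,q\ge2$ it does: we give a randomized algorithm that uses $\tilde O(\epsilon^{-2/3})$ matvecs whenever the entrywise absolute value of $A$ has norm at most one. The same technique solves linear systems with nonnegative entries and condition number $\kappa$ in $\tilde O(\kappa^{2/3})$ matvecs, and in $\tilde O(\kappa^{2/5})$ if they are positive definite. This improves on the $\kappa$ and $\sqrt\kappa$ of Krylov methods. We prove that all three exponents are optimal and that deterministic algorithms cannot improve the classical ones. The rate $\epsilon^{-2/3}$ fails for $4/3<p=q<2$.

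## 1 Introduction

We study the number of matrix-vector products needed to solve a *matrix game*
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y):=y^\top Ax+c^\top x-b^\top y.\tag{1}$$
The compact convex sets $\mathcal X\subset\mathbb R^n$, $\mathcal Y\subset\mathbb R^m$ and the vectors $b,c$ are known. The matrix $A\in\mathbb R^{m\times n}$ is available only through *matvecs*, which return $(Ax,A^\top y)$ for any chosen $x,y$. A feasible pair $(\hat x,\hat y)$ is an *$\epsilon$-solution* if $\max_{y\in\mathcal Y} f(\hat x,y)-\min_{x\in\mathcal X} f(x,\hat y)\le\epsilon$.

We call (1) an *$\ell_p$-$\ell_q$ game* if $\mathcal X$ and $\mathcal Y$ lie in the unit $\ell_p$ and $\ell_q$ balls. The usual normalization is
$$\|A\|_{p,q}:=\max\{y^\top Ax:\|x\|_p\le1,\ \|y\|_q\le1\}\le1 .$$
For $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ games on the simplex and the ball, Karmarkar, O'Carroll and Sidford [KOS25, KOS26] lowered the classical $\tilde O(\epsilon^{-1})$ bound [Nem04, Nes05] to $\tilde O(\epsilon^{-2/3})$. This matches a lower bound of Kornowski and Shamir [KS], which Wu and Fang [WF26] extended to randomized algorithms. For $\ell_2$-$\ell_2$ games, by contrast, $\tilde\Omega(\epsilon^{-1})$ matvecs are necessary [BHSW20]. (Tildes hide polylogarithmic factors in the problem parameters.)

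The two games of [KOS26] share a feature besides the simplex. The norm $\|A\|_{1,1}$ is the largest magnitude of an entry, and $\|A\|_{2,1}$ is the largest length of a row. Neither changes when $A$ is replaced by its entrywise absolute value $|A|$. We call an $\ell_p$-$\ell_q$ game *sign-blind* if
$$\big\||A|\big\|_{p,q}\le1 .$$
For nonnegative $A$ this is just the usual normalization. The following examples have no simplex.

- *$\ell_2$-$\ell_2$ games* include norm-constrained least squares. They are sign-blind if $A$ is nonnegative with spectral norm at most one, or if $\|A\|_F\le1$, or if every row and column has $\ell_1$ norm at most one.
- *$\ell_2$-$\ell_\infty$ games* include soft-margin SVMs. For data points $a_1,\dots,a_m$, the condition is $\|\frac1m\sum_i|a_i|\|_2\le1$.
- *$\ell_\infty$-$\ell_\infty$ games* include box-constrained $\ell_1$ regression. The condition is $\sum_{ij}|A_{ij}|\le1$.

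To our knowledge, the following question has not been asked.

> *Is sign-blindness enough to solve a matrix game with $\tilde O(\epsilon^{-2/3})$ matvecs?*

The closest result is the $O((\|A\|_F/\epsilon)^{2/3})$ bound for $\ell_2$-$\ell_2$ games in [KOS25], together with its Schatten-norm variants. These bounds need decaying singular values. A nonnegative matrix of spectral norm one can have a flat spectrum, and for this class no dimension-free bound better than $O(\epsilon^{-1})$ was known.

**Our results.** The answer is yes for all $p,q\ge2$. Throughout, $d:=m+n$ and $\epsilon,\tau,\delta\in(0,1)$.

**Theorem 1.1.** *For all $p,q\in[2,\infty]$, a randomized algorithm finds an $\epsilon$-solution of any sign-blind $\ell_p$-$\ell_q$ game with probability $1-\delta$. It makes $O(\Lambda\epsilon^{-2/3}+\Lambda^2)$ matvecs, where $\Lambda:=\log\frac{2d}{\epsilon\delta}$.*

The main step is to approximate a matrix that need be neither sparse nor close to low rank. Write $\|\cdot\|$ for the spectral norm, and let $\|A\|_{\rm abs}:=\||A|\|$.

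**Theorem 1.2.** *If $\|A\|_{\rm abs}\le1$, then with probability $1-\delta$ a randomized algorithm finds an explicit $M$ with $\|A-M\|\le\tau$, using $O(\tau^{-2}\log^3\frac{2d}{\tau\delta})$ matvecs.*

This also speeds up linear system solving. A *$\kappa$-system* is a square system $Ax=b$ with $\|A\|_{\rm abs}\le1$ and $\|A^{-1}\|\le\kappa$. Up to scaling, every nonnegative matrix with condition number $\kappa$ qualifies, including every Gaussian kernel matrix with a ridge term.

**Theorem 1.3.** *For any $\kappa$-system, a randomized algorithm finds $x$ with $\|Ax-b\|_2\le\epsilon\|b\|_2$, with probability $1-\delta$, using $\tilde O(\kappa^{2/3})$ matvecs. If $A$ is symmetric positive definite, then $\tilde O(\kappa^{2/5})$ matvecs suffice.*

These exponents are optimal, and randomness is needed to attain them. In the next two theorems, algorithms must succeed with probability $2/3$, and systems must be solved to accuracy $\epsilon=1/\kappa$. The hard games use the full unit balls. All hard games and systems have nonnegative matrices of dimension polynomial in $1/\epsilon$.

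**Theorem 1.4.**

*(a) Randomized algorithms need $\Omega(\epsilon^{-2/3}/\log\frac1\epsilon)$ matvecs in Theorem 1.1, for every $p,q\in[2,\infty]$. They need $\Omega(\tau^{-2})$ matvecs in Theorem 1.2, and $\tilde\Omega(\kappa^{2/3})$ and $\tilde\Omega(\kappa^{2/5})$ in the two cases of Theorem 1.3.*

*(b) Deterministic algorithms need $\Omega(\epsilon^{-1/\max\{1,\,1/p+1/q\}})$ matvecs for sign-blind $\ell_p$-$\ell_q$ games, for every $p,q\in[1,\infty]$. They need $\Omega(\kappa)$ and $\Omega(\sqrt\kappa)$ in the two cases of Theorem 1.3.*

A deterministic $\epsilon^{-2/3}$ rate therefore requires $1/p+1/q\ge3/2$. The $\ell_2$-$\ell_1$ games of [KOS26] lie exactly on this boundary.

| Method | $\ell_2$-$\ell_2$ games | Linear systems | Positive definite systems |
|---|---|---|---|
| Mirror prox; conjugate gradients | $\epsilon^{-1}$ | $\kappa$ | $\kappa^{1/2}$ |
| **This paper (randomized)** | $\epsilon^{-2/3}$ | $\kappa^{2/3}$ | $\kappa^{2/5}$ |
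| Randomized lower bound (this paper) | $\epsilon^{-2/3}$ | $\kappa^{2/3}$ | $\kappa^{2/5}$ |
| Deterministic lower bound (this paper) | $\epsilon^{-1}$ | $\kappa$ | $\kappa^{1/2}$ |

*Table 1. Worst-case matvec counts for nonnegative matrices, up to polylogarithmic factors.*

Since the exponent is $2/3$ both at $p=q=1$ and at $p=q=2$, one might expect the same value in between. This is false.

**Theorem 1.5.** *For fixed $p,q\in[1,2)$, randomized algorithms need $\Omega(\epsilon^{-1/(1/p+1/q)})$ matvecs for sign-blind $\ell_p$-$\ell_q$ games.*

For $p=q<2$ the exponent is thus at least $p/2$. It approaches $1$ as $p$ increases to $2$, and drops to $2/3$ at $p=2$.

**Other related work.** The closest precedent we know for Theorem 1.2 is matrix-dictionary recovery [JLM+23]. It approximates Laplacians and related positive semidefinite matrices from matvecs, with polynomial dependence on the accuracy. Our exponents depend on obtaining exactly $\tau^{-2}$. Sparse approximation from matvecs has been studied in Frobenius norm [ACK+24]. Diakonikolas and Kornowski [DK26] study matvec complexity for nonnegative matrices under the multiplicative guarantees of packing and covering programs.

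**Techniques.** Following [KOS25, KOS26], we split $A$ into a known *model* and a small residual, and pay only for the residual when solving the game. Our contribution is the way the model is found. We minimize a high Schatten norm of the residual using randomly sketched gradients. The sketches can be poor in spectral norm, but they are accurate entry by entry, and a bound on $|A|$ makes this sufficient. Gaussian sketches of matrix functions are familiar from semidefinite programming [AK07].

We count only matvecs. Our models are dense and are updated by solving convex programs, so we claim no improvement in running time. The exact exponent in the range of Theorem 1.5 also remains open.

**Paper organization.** Section 2 collects preliminaries and Section 3 outlines the arguments. Section 4 learns the model, Section 5 reduces to Euclidean geometry, and Section 6 derives the upper bounds. Section 7 proves the lower bounds.

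## 2 Preliminaries

**General notation.** Inequalities $\le$ between vectors or matrices are entrywise, as are powers of vectors and the product $\circ$. We write $J$ for the all-ones matrix, $q^*$ for the conjugate exponent of $q$, and $\langle B,C\rangle:=\operatorname{tr}(B^\top C)$. For a matrix, $\|B\|_s$ is the Schatten $s$-norm.

**Absolute values.** If $|B|\le C$, then $\|B\|_{p,q}\le\|C\|_{p,q}$. Hence $\|\cdot\|_{\rm abs}$ is a norm, and $\|B\|\le\|B\|_{\rm abs}\le\|B\|_F$. *Schur's test* states that $\|B\|_{\rm abs}\le L$ whenever positive vectors $u,v$ satisfy $|B|v\le Lu$ and $|B|^\top u\le Lv$.

**Standard tools.** We use three known facts.

**Fact 2.1** ([BCL94]). *Let $s\ge2$ be even, $E\ne0$, and $G:=E(E^\top E)^{s/2-1}$. For every $\Delta$,*
$$\|E-\Delta\|_s^2\le\|E\|_s^2-2\|E\|_s^{2-s}\langle G,\Delta\rangle+(s-1)\|\Delta\|_s^2 .$$

Indeed, [BCL94] gives $\frac12(\|X+Y\|_s^2+\|X-Y\|_s^2)\le\|X\|_s^2+(s-1)\|Y\|_s^2$. So $t\mapsto\|E-t\Delta\|_s^2-(s-1)t^2\|\Delta\|_s^2$ is concave and lies below its tangent at $0$.

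**Fact 2.2.** *Let $X,Y$ be centered and jointly Gaussian with standard deviations $\alpha,\beta$, and let $\gamma\in(0,1)$. With probability at least $1-4e^{-k\gamma^2/8}$, the mean of $k$ independent copies of $XY$ is within $\gamma\alpha\beta$ of $\mathbb E XY$.*

To see this, normalize to $\alpha=\beta=1$ and write $4XY=(X+Y)^2-(X-Y)^2$. Then apply $\Pr[|\chi_k^2/k-1|>\gamma]\le2e^{-k\gamma^2/8}$ to each square.

**Fact 2.3** (Preconditioned conjugate gradients). *Let $P\succ0$ be known, and suppose $aP\preceq H\preceq a'P$ with $a>0$. Given $v$, one can find $x$ with $\|x-H^{-1}v\|_H\le\epsilon\|H^{-1}v\|_H$ using $O(\sqrt{a'/a}\,\log\frac2\epsilon)$ products with $H$.*

## 3 Technical overview

### 3.1 The approach of [KOS25, KOS26]

In Euclidean geometry, a model with spectral error $\tau$ lets one solve the game in $O(\tau/\epsilon)$ further matvecs. If the model costs $\tau^{-2}$ matvecs, then $\tau=\epsilon^{1/3}$ gives the desired rate.

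The earlier algorithms build the model by rank-one updates, each of which lowers the squared Frobenius error by $\tau^2$. When one player is on a simplex, rescaling by the current strategies makes the Frobenius norm at most one. The matrix-approximation paths of [KOS26] then carry the model from one rescaling to the next.

In our setting the Frobenius norm can be polynomial in $d$. For example, $A$ may consist of many hidden diagonal blocks, each of norm one. No low-rank model is useful, and each query must make progress on all blocks at once.

### 3.2 Technique 1: Entrywise sketches of a Schatten gradient

For $s\approx\log d$, the Schatten $s$-norm of the residual $E=A-M$ is within a factor of two of its spectral norm. Its gradient is proportional to $\mathbb E\,uv^\top$, where $u,v$ come from $O(s)$ steps of the power method on $E$ with a Gaussian start.

Averaging $k$ samples gives an error matrix that is *entrywise* dominated by $\tilde O(k^{-1/2})$ times a nonnegative rank-one matrix. The inner product of this error with any $D$ is then controlled by $\|D\|_{\rm abs}$. The bound holds for all $D$ at once and needs a union bound over only $mn$ entries.

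### 3.3 Technique 2: Shrinking trust regions

Each gradient estimate costs up to $\tilde O(\tau^{-2})$ matvecs, so we can afford only polylogarithmically many. We maintain a bound $\theta\ge\|A-M\|_s$. We optimize the estimated linear function over matrices within distance $\theta$ of $M$ that satisfy the same absolute-value bound as $A$. Since $A$ is a candidate, each step reduces $\theta^2$ by a factor $1-\Omega(1/s)$.

### 3.4 Putting it all together

For $p,q\ge2$, a single diagonal rescaling makes the entire game Euclidean, so the model is learned only once. For $p,q<2$, the relevant coordinates can instead be revealed one after another. This is the source of Theorem 1.5.

## 4 Learning the model

**Assumptions.** In this section $A$ belongs to the compact convex set $\mathcal K:=\{B:\|B\|_{\rm abs}\le1\}$. Let $s=4j+2$, with $j\ge1$ the smallest integer such that $s\ge\log_2d$. Then $d^{1/s}\le2$. Set
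$$\eta:=\frac1{2s},\qquad\theta_t:=2(1-\eta)^{t/2},\qquad\gamma_t:=\frac{\theta_t}{16}.$$
Let $T=O(s\log\frac2\tau)$ be the first index with $\theta_T\le\tau$.

**Algorithm 4.1.** Set $M_0=0$. For $t=0,\dots,T-1$, with $E:=A-M_t$:

1. Draw $k_t:=\lceil8\gamma_t^{-2}\ln(4mnT/\delta)\rceil$ independent vectors $g\sim N(0,I_n)$.
2. For each of them, compute $v=(E^\top E)^jg$ and $u=Ev$. Let $\hat G$ be the average of the matrices $uv^\top$.
3. Choose $P$ maximizing $\langle\hat G,P\rangle$ over $\{P\in\mathcal K:\|P-M_t\|_s\le\theta_t\}$.
4. Set $M_{t+1}=M_t+\eta(P-M_t)$.

Return $M_T$.

Only Step 2 queries $A$. By convexity every $M_t$ lies in $\mathcal K$, so Step 3 is always feasible. We first bound the error of the sketch.

**Lemma 4.1.** *Fix an iteration $t$, condition on $M_t$, and let $G:=E(E^\top E)^{2j}$. With probability at least $1-\delta/T$, every matrix $D$ satisfies*
$$|\langle\hat G-G,D\rangle|\le2\gamma_t\|E\|_s^{s-1}\|D\|_{\rm abs}.\tag{2}$$

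*Proof.* The pair $(u,v)$ is centered Gaussian, and $\mathbb E\,uv^\top=G$. Let $\alpha\in\mathbb R^m$ and $\beta\in\mathbb R^n$ list the standard deviations of the coordinates of $u$ and $v$. By Fact 2.2 and a union bound, with probability at least $1-\delta/T$,
$$|\hat G-G|\le\gamma_t\,\alpha\beta^\top .$$
On this event, $|\langle\hat G-G,D\rangle|\le\gamma_t\,\alpha^\top|D|\beta\le\gamma_t\|\alpha\|_2\|\beta\|_2\|D\|_{\rm abs}$. Finally,
$$\|\alpha\|_2^2=\operatorname{tr}(E^\top E)^{2j+1}=\|E\|_s^s,\qquad\|\beta\|_2^2=\operatorname{tr}(E^\top E)^{2j}\le d^{2/s}\|E\|_s^{s-2}\le4\|E\|_s^{s-2},$$
where we applied Hölder's inequality to the singular values. ∎

The next lemma shows that this accuracy maintains the trust region.

**Lemma 4.2.** *If $\|A-M_t\|_s\le\theta_t$ and (2) holds, then $\|A-M_{t+1}\|_s\le\theta_{t+1}$.*

*Proof.* Let $e:=\|E\|_s$. If $e=0$, then $\|A-M_{t+1}\|_s\le\eta\theta_t\le\theta_{t+1}$, so assume $e>0$.

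The matrix $A$ is feasible in Step 3, so $\langle\hat G,P-A\rangle\ge0$. Also $\|P-A\|_{\rm abs}\le2$ and $\langle G,E\rangle=e^s$. Hence (2) gives
$$\langle G,P-M_t\rangle=\langle G,E\rangle+\langle G,P-A\rangle\ge e^s-4\gamma_te^{s-1}.$$
Apply Fact 2.1 with $\Delta=\eta(P-M_t)$, and use $e\le\theta_t$:
$$\|A-M_{t+1}\|_s^2\le(1-2\eta)e^2+8\eta\gamma_te+s\eta^2\theta_t^2\le\Big(1-2\eta+\frac\eta2+\frac\eta2\Big)\theta_t^2=\theta_{t+1}^2.\qquad∎$$

*Proof of Theorem 1.2.* Initially $\|A\|_s\le d^{1/s}\|A\|\le2=\theta_0$. With probability at least $1-\delta$, inequality (2) holds in every iteration. Lemma 4.2 then gives $\|A-M_T\|\le\|A-M_T\|_s\le\tau$.

Each sample costs $2j+1\le s$ matvecs. Since $\theta_{T-1}>\tau$, the geometric sum $\sum_{t<T}\theta_t^{-2}$ is at most $\tau^{-2}/\eta=2s\tau^{-2}$. The total cost is $s\sum_tk_t=O(s^2\tau^{-2}\log(dT/\delta))$. ∎

## 5 Reduction to Euclidean geometry

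**Assumptions.** In this section $p,q\in[2,\infty]$ and $\||A|\|_{p,q}\le1$.

The existence of the following rescaling is a case of Maurey's factorization theorem [Mau74]. We find it with few matvecs by combining a nonlinear power iteration, in the spirit of [Boy74], with Cauchy sketches [Ind06].

**Lemma 5.1.** *With probability $1-\delta$ and $O(\log^2\frac{2d}\delta)$ matvecs, one can find positive diagonal matrices $D_{\sf x},D_{\sf y}$ such that*
$$\|D_{\sf y}^{-1}AD_{\sf x}^{-1}\|_{\rm abs}\le16,\qquad\|D_{\sf x}x\|_2\le\|x\|_p,\qquad\|D_{\sf y}y\|_2\le\|y\|_q\quad\text{for all }x,y.$$

*Proof.* We first estimate products with $|A|$. Let $x\ge0$, and let $\xi$ have independent standard Cauchy entries. The $i$th entry of $A(x\circ\xi)$ is Cauchy with scale $[|A|x]_i$. Its magnitude falls below $1/\sqrt2$ times this scale with probability less than $0.4$, and exceeds $\sqrt2$ times the scale with probability less than $0.4$.

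Take $\sqrt2$ times the median magnitude over $O(\log\frac{2d}\delta)$ trials. This gives a vector between $|A|x$ and $2|A|x$, and the same method works for $|A|^\top$. By Hoeffding's inequality, all $O(\log d)$ estimates below are valid with probability $1-\delta$. Assume that they are.

For a positive vector $w=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^m$, define
$$\Psi(w):=\big(\alpha^{1/p}\circ|A|^\top\beta^{1/q},\ \ \beta^{1/q}\circ|A|\alpha^{1/p}\big).$$
If $\|w\|_1\le1$, then $\|\Psi(w)\|_1=2(\beta^{1/q})^\top|A|\alpha^{1/p}\le2$. Let $R:=\lceil\log_2(2d)\rceil$ and $w_1:=\frac1{2d}\mathbf 1$. For $t=1,\dots,R$, compute $\psi_t$ with $\Psi(w_t)\le\psi_t\le2\Psi(w_t)$, and set
$$w_{t+1}:=\tfrac1{2d}\mathbf 1+\tfrac18\psi_t .$$
By induction, $\|w_t\|_1\le1$ for all $t$.

Let $\bar w=(\bar\alpha,\bar\beta)$ be the entrywise geometric mean of $w_1,\dots,w_R$. The AM–GM inequality gives $\|\bar w\|_1\le1$. Each coordinate of $\Psi$ is a nonnegative combination of monomials, so Hölder's inequality gives, entrywise,
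$$\Psi(\bar w)\le\prod_{t=1}^R\Psi(w_t)^{1/R}\le8\prod_{t=1}^Rw_{t+1}^{1/R}=8\,\bar w\circ(w_{R+1}/w_1)^{1/R}\le16\,\bar w .$$

Set $D_{\sf x}:=\operatorname{diag}(\bar\alpha^{1/2-1/p})$, $D_{\sf y}:=\operatorname{diag}(\bar\beta^{1/2-1/q})$ and $B:=D_{\sf y}^{-1}AD_{\sf x}^{-1}$. The last display says that $|B|\bar\alpha^{1/2}\le16\bar\beta^{1/2}$ and $|B|^\top\bar\beta^{1/2}\le16\bar\alpha^{1/2}$. Schur's test gives $\|B\|_{\rm abs}\le16$. Since $p\ge2$, Hölder's inequality gives $\|D_{\sf x}x\|_2^2\le\|\bar\alpha\|_1^{1-2/p}\|x\|_p^2\le\|x\|_p^2$. The bound for $D_{\sf y}$ follows in the same way. ∎

## 6 Main results

### 6.1 Matrix games

We use the model through Tseng's splitting method [Tse00], and include its standard analysis.

**Lemma 6.1.** *Given an explicit $M$ with $\|A-M\|\le\tau$, for any $\tau>0$, one can find an $\epsilon$-solution of an $\ell_2$-$\ell_2$ game with $2\lceil\tau/\epsilon\rceil$ matvecs.*

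*Proof.* Let $\mathcal Z:=\mathcal X\times\mathcal Y$ and $F(x,y):=(A^\top y+c,\,b-Ax)$. Write $F=F_M+R$, where $F_M$ is the same operator with $M$ in place of $A$. Then $F_M$ is known and monotone, while $R$ is linear with $\|R\|\le\tau$.

Start at $z_0=0$. Given $z_t$, let $w_t\in\mathcal Z$ solve the strongly monotone variational inequality
$$\langle F_M(w_t)+Rz_t+\tau(w_t-z_t),\,w_t-u\rangle\le0\quad\text{for all }u\in\mathcal Z,$$
and set $z_{t+1}:=w_t-\tau^{-1}R(w_t-z_t)$. Each step costs two matvecs. For all $u\in\mathcal Z$,
$$\begin{aligned}\langle F(w_t),w_t-u\rangle&\le\tau\langle z_t-z_{t+1},w_t-u\rangle\\&=\tfrac\tau2\big(\|z_t-u\|_2^2-\|z_{t+1}-u\|_2^2+\|z_{t+1}-w_t\|_2^2-\|z_t-w_t\|_2^2\big).\end{aligned}$$
We have $\|z_{t+1}-w_t\|_2\le\|z_t-w_t\|_2$, so the sum over $T$ steps is at most $\frac\tau2\|u\|_2^2\le\tau$. Moreover, $\langle F(w),w-u\rangle=f(w_{\sf x},u_{\sf y})-f(u_{\sf x},w_{\sf y})$, which is affine in $w$. The average of the $w_t$ is therefore a $(\tau/T)$-solution. ∎

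*Proof of Theorem 1.1.* Apply Lemma 5.1 with failure probability $\delta/2$. In the variables $D_{\sf x}x$ and $D_{\sf y}y$, the game is an $\ell_2$-$\ell_2$ game whose matrix $B$ has $\|B\|_{\rm abs}\le16$. Gaps are unchanged, and a matvec with $B$ costs one with $A$.

Let $\tau:=\Lambda\epsilon^{1/3}$. If $\tau<1$, apply Theorem 1.2 to $B/16$ with failure probability $\delta/2$. This gives a model for $B$ with error $16\tau$, using $O(\Lambda^3\tau^{-2})=O(\Lambda\epsilon^{-2/3})$ matvecs. If $\tau\ge1$, the zero model already meets this error bound. Lemma 6.1 then uses $O(\tau/\epsilon)=O(\Lambda\epsilon^{-2/3})$ further matvecs. ∎

### 6.2 Linear systems

*Proof of Theorem 1.3.* We may assume $\kappa\ge2$. Use Theorem 1.2 to obtain $M$ with $\|A-M\|\le\tau$.

In the general case, let $P:=M^\top M+\tau^2I$. For every $x$,
$$\tfrac12\|Ax\|_2^2\le x^\top Px\le2\|Ax\|_2^2+3\tau^2\|x\|_2^2\le(2+3\tau^2\kappa^2)\|Ax\|_2^2 .$$
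Fact 2.3, with $H=A^\top A$ and $v=A^\top b$, reaches relative residual $\epsilon$ in $\tilde O(1+\tau\kappa)$ matvecs. Taking $\tau=\kappa^{-1/3}$ makes both stages cost $\tilde O(\kappa^{2/3})$.

If $A\succ0$, let $P:=\frac12(M+M^\top)+\tau I$. Then $A\preceq P\preceq A+2\tau I\preceq(1+2\tau\kappa)A$. Fact 2.3, with $H=A$ and accuracy $\epsilon/\sqrt\kappa$, reaches relative residual $\epsilon$ in $\tilde O(\sqrt{1+\tau\kappa})$ matvecs. Taking $\tau=\kappa^{-1/5}$ makes both stages cost $\tilde O(\kappa^{2/5})$. ∎

## 7 Lower bounds

**Assumptions.** Algorithms are stopped at their query budget on every input, valid or not. The parameters $1/\epsilon$, $1/\tau$ and $\kappa$ are sufficiently large. All games have $c=0$ and use the full unit balls. An $\epsilon$-solution then satisfies
$$\|A\hat x-b\|_{q^*}\le\epsilon+\min_{\|x\|_p\le1}\|Ax-b\|_{q^*}.\tag{3}$$

We first show how to remove signs from a hard instance.

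**Lemma 7.1.** *Let $B$ be an unknown square matrix, and let $C\ge|B|$ be known.*

*(i) Suppose $Bx=b$ has a solution with $\|x\|_p\le\rho$, where $\rho$ is known. Then an $\epsilon$-solution of one nonnegative sign-blind game yields $\hat x$ with $\|B\hat x-b\|_{q^*}\le8\rho\|C\|_{p,q}\,\epsilon$.*

*(ii) Suppose $C\succeq I$ and $\|B^{-1}\|\le L$, where $L\ge1$. Then $Bx=b$ reduces, with the same relative residual, to a nonnegative $(L\|C\|)$-system. That system is positive definite if $B$ is.*

*In both cases, a matvec with the new matrix costs one matvec with $B$.*

*Proof.* Define
$$\mathcal L:=\frac12\begin{pmatrix}C+B&C-B\\C-B&C+B\end{pmatrix}=O\begin{pmatrix}C&0\\0&B\end{pmatrix}O,\qquad O:=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$
Each block of $\mathcal L$ lies between $0$ and $C$, and $O$ is a known orthogonal matrix. Since $\|\mathcal L\|=\|C\|$, the matrix $\mathcal L/\|C\|$ with right-hand side $O(0,b)$ proves (ii).

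For (i), use the matrix $\mathcal L/(4\|C\|_{p,q})$ and the right-hand side $(b,-b)/(8\rho\|C\|_{p,q})$. The point $(x,-x)/(2\rho)$ is feasible and has zero residual. By (3), the output $(x',x'')$ has residual at most $\epsilon$. Subtracting the two halves of this residual gives the claim for $\hat x:=\rho(x'-x'')$. ∎

### 7.1 Randomized algorithms

As in [BHSW20], we hide the smallest singular value of a random matrix. We do so through the determinant of an orthogonal matrix.

Let $n$ be large and even. By standard estimates on the sphere, there is an absolute constant $c_0>0$ with the following two properties, where $\gamma:=c_0^{-1}\sqrt{\log n/n}$. First, a uniformly random unit vector $w$ satisfies
$$|w_1|\ge c_0/\sqrt n\quad\text{and}\quad\|w\|_\infty\le\gamma\tag{4}$$
with probability at least $0.99$. Second, a Haar matrix $Q\in SO(n)$ satisfies $|Q|\le\gamma J$ with probability at least $0.99$.

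**Lemma 7.2.** *If $Q$ is Haar in $O(n)$, the transcript of fewer than $n/2$ matvecs is independent of $\det Q$.*

*Proof.* Condition on the algorithm's randomness. After queries $(x_t,y_t)$, the transcript specifies $Q$ on $V:=\operatorname{span}_t\{x_t,Q^\top y_t\}$. Given the transcript, the restriction of $Q$ to $V^\perp$ is a uniformly random isometry onto $(QV)^\perp$. This follows by induction, since each new product reveals only the image or preimage of one already determined vector under that isometry. As $\dim V<n$, the determinant remains a uniformly random sign. ∎

**Lemma 7.3.** *Let $Q$ be Haar in $SO(n)$, and let $B:=I-Q$.*

*(i) With probability at least $0.97$, we have $|Q|\le\gamma J$, $\|B^{-1}\|=O(n)$ and $\|B^{-1}e_1\|_\infty=O(\sqrt{\log n})$.*

*(ii) With probability at least $0.99$, an algorithm making at most $n/2-2$ matvecs outputs $x$ with $\|Bx-e_1\|_{q^*}\ge c_0^2\,n^{-1/q}/\sqrt{\log n}$.*

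*Proof.* In even dimension, an orthogonal matrix of determinant $-1$ has eigenvalue $1$. If the matrix is uniform among those of determinant $-1$, then by conjugation invariance a uniformly chosen unit fixed vector is uniform on the sphere.

(i) Let $w$ be such a fixed vector of $(I-2e_1e_1^\top)Q$. Then $Qw=w-2w_1e_1$, so $Bw=2w_1e_1$. Let $u$ be a uniformly chosen unit left singular vector for the smallest singular value of $B$. By conjugation invariance, $u$ is also uniform on the sphere. If both vectors satisfy (4), then
$$\sigma_{\min}(B)\ge|u^\top Bw|=2|u_1w_1|\ge2c_0^2/n,$$
and $B^{-1}e_1=w/(2w_1)$ has entries $O(\sqrt{\log n})$.

(ii) One further matvec makes the residual a function of the transcript. By Lemma 7.2, its distribution is unchanged if we instead draw $Q$ with determinant $-1$. In that case a fixed vector $w$ has $w^\top B=0$, so $|w_1|\le\|w\|_q\|Bx-e_1\|_{q^*}$ for every $x$. Now apply (4). ∎

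*Proof of Theorem 1.4(a).* Take $B$ as in Lemma 7.3, and let $C:=2I+2\gamma J$. For $p,q\ge2$ we have $\|C\|_{p,q}=O(n^{3/2-1/p-1/q}\sqrt{\log n})$.

*Games.* Apply Lemma 7.1(i) with $\rho=O(n^{1/p}\sqrt{\log n})$. With probability at least $0.97\cdot\frac23$, a game solver yields residual $O(\epsilon\,n^{3/2-1/q}\log n)$. Choose $n$ to be a small constant times $\epsilon^{-2/3}/\log\frac1\epsilon$. The residual is then below the threshold in Lemma 7.3(ii), so the solver makes $\Omega(n)$ matvecs.

*Linear systems.* Lemma 7.1(ii) turns $Bx=e_1$ into a $\kappa$-system with $\kappa=\Theta(n^{3/2}\sqrt{\log n})$. For the positive definite case, use $BB^\top=2I-Q-Q^\top$ instead. It is also dominated by $C$, and gives $\kappa=\Theta(n^{5/2}\sqrt{\log n})$. If $x$ approximately solves $BB^\top x=e_1$, then $B^\top x$ has the same residual for $B$. In both cases $1/\kappa$ is below the threshold in Lemma 7.3(ii) for $q=2$, so $\Omega(n)$ matvecs are needed.

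*Models.* Let $Q$ be Haar in $O(n)$, where $n=\Theta(\tau^{-2})$ and $\tau\sqrt n<1$. Then $A:=Q/\sqrt n$ has $\|A\|_{\rm abs}\le\|A\|_F=1$. If $\|A-M\|\le\tau$, every matrix on the segment from $A$ to $M$ is invertible, so $\det M$ has the sign of $\det Q$. By Lemma 7.2, finding such an $M$ with probability $2/3$ takes at least $n/2$ matvecs. ∎

### 7.2 Deterministic algorithms

We use a resisting oracle [Nem92]. Placing its hidden vectors on disjoint blocks keeps $|B|$ small.

*Proof of Theorem 1.4(b).* Suppose the algorithm makes $k$ matvecs, and count its output as query $k+1$. Let $K:=k+2$, $N:=4K$ and $\lambda:=1/p+1/q$. Let $H$ be the $K\times K$ matrix with $1$ on the diagonal and $-1$ just below it. Split $\mathbb R^{KN}$ into $K$ blocks of size $N$.

We choose unit vectors $u_t$, supported on block $t$, with $\|u_t\|_\infty\le\sqrt{2/N}$. Fix $u_1$ in advance and set $b:=u_1$. On receiving query $t$, choose $u_{t+1}$ orthogonal to all query vectors so far. This is possible because there are at most $N/2$ constraints. A vertex of the corresponding section of $[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$, and we normalize it.

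Let $U:=[u_1\cdots u_K]$ and $z:=U\mathbf 1$. The vectors in query $t$ are orthogonal to $u_{t+1},\dots,u_K$. For any tridiagonal $X$, the answer to query $t$ for the matrix $UXU^\top$ therefore depends only on $u_1,\dots,u_{t+1}$. So the oracle can answer consistently.

*Games.* Take $B:=UHU^\top$. Then $Bz=b$ and $z^\top B=u_K^\top$. Since $u_K^\top\hat x=0$, the output satisfies $z^\top(B\hat x-b)=-1$. Hence $\|B\hat x-b\|_{q^*}\ge1/\|z\|_q$.

The known matrix $C:=|H|\otimes\frac2NJ$ dominates $|B|$, and Hölder's inequality gives $\|C\|_{p,q}\le4N^{1-\lambda}\max\{1,K^{1-\lambda}\}$. Also $\|z\|_r\le(KN)^{1/r}\sqrt{2/N}$ for every $r\in[1,\infty]$. Lemma 7.1(i) now gives $1\le64K^{\max\{1,\lambda\}}\epsilon$.

*Linear systems.* Take $B:=I+U(X-I)U^\top$, where $X=H$, or $X=HH^\top$ in the positive definite case. In both cases $\mathbf 1^\top X=e_K^\top$. So again $z^\top B=u_K^\top$, and the residual is at least $K^{-1/2}$.

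Let $Y$ be the tridiagonal matrix of ones. Then $C:=7I+Y\otimes\frac2NJ$ dominates $|B|$ and satisfies $I\preceq C\preceq13I$. Since $\|H^{-1}\|\le K$, Lemma 7.1(ii) applies with $\kappa=13K$ and $\kappa=13K^2$ respectively. The residual exceeds $1/\kappa$, so $k$ matvecs do not suffice. ∎

### 7.3 Games with $p,q<2$

We hide a path in Gaussian noise supported on an expander. The noise is negligible in $\|\cdot\|_{p,q}$, even after taking absolute values, but its rows and columns are long in $\ell_2$. We bound the information in each query by counting dimensions, as in lower bounds for adaptive sensing [ACD13].

*Proof of Theorem 1.5.* Fix $r$ with $\max\{p,q\}<r<2$. Constants below may depend on $r$. Set
$$\lambda:=\tfrac1p+\tfrac1q,\qquad\beta:=\tfrac2r-1,\qquad K:=\lfloor(10\epsilon)^{-1/\lambda}\rfloor,\qquad D:=\lceil K^{9/\beta}\rceil .$$

*The graph.* For every $N=2^aD$, the lifting construction of [MSS15] gives a simple $D$-regular bipartite graph with $N$ vertices per side whose biadjacency matrix $\Gamma$ satisfies $\|\Gamma-\frac DNJ\|\le2\sqrt D$. Take the smallest such $N$ with $N^\beta\ge D$.

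The entries of $\Gamma-\frac DNJ$ have magnitude at most one. Riesz–Thorin interpolation between $\|\cdot\|_{1,1}$ and $\|\cdot\|_{2,2}$ gives
$$\|\Gamma\|_{r,r}\le(2\sqrt D)^{1-\beta}+DN^{-\beta}\le3D^{(1-\beta)/2}.$$
Let $\ell=O(1)$ be a positive integer with $(2/\sqrt D)^\ell\le1/N$. After $\ell$ or more steps from any start, the simple random walk is at any given vertex with probability at most $2/N$.

*The instance.* Index rows and columns by $[K]\times[N]$. With $H$ as in Section 7.2, let $\Sigma:=|H|\otimes\Gamma$. Since $p,q\le r\le2$, we have $\|\Sigma\|_{p,q}\le2\|\Gamma\|_{r,r}$.

Draw a simple random walk $i_1,j_1,i_2,\dots,i_K,j_K$ from a fixed row vertex $i_1$. Let $S$ have ones in positions $((t,i_t),(t,j_t))$ and $((t+1,i_{t+1}),(t,j_t))$, and zeros elsewhere. Write $S=\sum_{a=1}^{2K-1}S_a$, with one entry for each step of the walk. Then $\|S\|_{p,q}\le\|S\|\le2$.

Let $W$ have independent standard Gaussian entries on the support of $\Sigma$, and zeros elsewhere. Define
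$$\nu:=\frac1{100K^2},\qquad\mu:=\log K,\qquad\sigma:=\frac{\nu}{12\mu D^{(1-\beta)/2}},\qquad Z:=\sigma(W+\mu\Sigma).$$
There are polynomially many entries, so $|W|\le\mu\Sigma$ with probability $1-o(1)$. In that case $Z\ge0$ and $\|Z\|_{p,q}\le\nu$. The game with $A:=(S+Z)/3$ and $b:=K^{-1/p}e_{(1,i_1)}/3$ is then nonnegative and sign-blind.

*A solution locates the end of the walk.* Let $x^\star:=\sum_t(-1)^{t-1}e_{(t,j_t)}$ and $y^\star:=\sum_t(-1)^{t-1}e_{(t,i_t)}$. Then $Sx^\star=e_{(1,i_1)}$ and $S^\top y^\star=\pm e_{(K,j_K)}$. Using the feasible point $K^{-1/p}x^\star$ in (3) gives
$$\|S\hat x-K^{-1/p}e_{(1,i_1)}\|_{q^*}\le3\epsilon+2\nu\le K^{-\lambda}/2 .$$
Pairing with $y^\star$, which has $\ell_q$ norm $K^{1/q}$, shows that $|\hat x_{(K,j_K)}|\ge K^{-1/p}/2$. At most $4K$ coordinates of a feasible $\hat x$ are this large. A successful algorithm thus produces a list of at most $4K$ vertices that contains $j_K$.

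*The end cannot be located quickly.* Suppose the algorithm makes $k\le K/\ell-1$ matvecs, and condition on its randomness. View matrices supported on $\Sigma$ as vectors. After subtracting known terms, each matvec reveals at most $2KN$ linear functionals of $S+\sigma W$.

Let $\Pi_t$ be the orthogonal projection onto the part of the span of the first $t$ queries' functionals that is orthogonal to those of the first $t-1$ queries. Then $\operatorname{tr}\Pi_t\le2KN$. Given the walk and the past, the new observation is distributed as $\Pi_t(S+\sigma W_t)$, where $W_t$ is a fresh copy of $W$.

Consider an *ideal* experiment in which observation $t$ uses $\sum_{a\le t\ell}S_a$ in place of $S$. There, $\Pi_t$ depends on the walk only through its first $(t-1)\ell$ steps. Conditionally on $\Pi_t$, each $S_a$ with $a>t\ell$ therefore occupies any given position with probability at most $2/(ND)$. Hence
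$$\mathbb E\|\Pi_tS_a\|_F^2\le\frac2{ND}\,\mathbb E\operatorname{tr}\Pi_t\le\frac{4K}D .$$
Apply the chain rule to the joint laws of the walk and the transcript:
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\frac1{2\sigma^2}\sum_{t\le k}\mathbb E_{\rm ideal}\Big\|\Pi_t\sum_{a>t\ell}S_a\Big\|_F^2\le\frac{8K^4}{\sigma^2D}=O\Big(\frac{K^8\mu^2}{D^\beta}\Big)=o(1).$$

In the ideal experiment, the list depends on the walk only through its first $k\ell$ steps. It therefore contains $j_K$ with probability at most $8K/N=o(1)$. By Pinsker's inequality, the probability is also $o(1)$ in the real experiment. A successful algorithm must thus make $\Omega(K)=\Omega(\epsilon^{-1/\lambda})$ matvecs. ∎

## References

- [ACD13] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- [ACK+24] N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco, C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. Preprint, 2024.
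- [AK07] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- [BCL94] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- [BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- [Boy74] D. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 1974.
- [DK26] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
- [JLM+23] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*, 2023.
- [KOS25] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.
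- [KOS26] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- [KS] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- [Mau74] B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- [MSS15] A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. Math.*, 2015.
- [Nem92] A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- [Nem04] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- [Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
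- [Tse00] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.
- [WF26] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
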